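# Sample Average Approximation of Risk Functionals: Exact Worst-Case Error Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case error of Sample Average Approximation (SAA) for stochastic programs with a law-invariant convex risk measure and bounded goal functions of finite uniform entropy integral. For risk measures that give an event of probability $t$ a weight of order at most $t^{1/q}$, Jin, Krätschmer and Laeven proved the rate $n^{-1/(2q)}$ and asked whether it is tight for $q>1$. It is not. Under their hypotheses, the exact rate is $n^{-1/2}$ for $q<2$, $(\log n\,\log\log n/n)^{1/2}$ for $q=2$, and $(\log n/n)^{1/q}$ for $q>2$. Our non-asymptotic upper and lower bounds match in the sample size, the entropy integral and the confidence level, up to constants depending only on $q$. We also improve the rates for inverse S-shaped distortions and for unbounded goal functions.

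**Keywords:** Sample average approximation, Convex risk measures, Uniform entropy, Optimal convergence rates

## 1. Introduction

In a risk-averse stochastic program, a decision $\theta\in\Theta$ produces a random loss $G(\theta,Z)$, and one seeks the optimal value
$$\inf_{\theta\in\Theta}\rho(G(\theta,Z))=\inf_{\theta\in\Theta}\mathcal R_\rho(F_\theta).$$
Here the law-invariant convex risk measure $\rho$ is written as a functional $\mathcal R_\rho$ of the distribution function $F_\theta$ of the loss. Given independent copies $Z_1,\dots,Z_n$ of $Z$, SAA uses the empirical distribution functions $\hat F_{n,\theta}$ instead. Its error is
$$\mathcal E_n:=\Big|\inf_{\theta\in\Theta}\mathcal R_\rho(\hat F_{n,\theta})-\inf_{\theta\in\Theta}\mathcal R_\rho(F_\theta)\Big|.$$

Jin, Krätschmer and Laeven [10] control this error through the uniform entropy integral $J$ of the goal functions and an exponent $q\ge1$ that measures how strongly $\rho$ weights rare events. For bounded $G$, their main theorem states that
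$$\mathbb P(\mathcal E_n\ge\varepsilon)\le\exp(-cn\varepsilon^{2q})\qquad\text{for }\varepsilon\ge C(J^2/n)^{1/(2q)}.\tag{1.1}$$
Their lower bound has $\varepsilon^q$ in place of $\varepsilon^{2q}$, and they leave the gap open. We close it without further assumptions. For $\tau:=J^2/n\le1$ and $\ell:=\log(e/\tau)$, put
$$r_q(\tau):=\begin{cases}\sqrt\tau,&1\le q<2,\\ \sqrt{\tau\,\ell\,\log(e\ell)},&q=2,\\ (\tau\ell)^{1/q},&q>2.\end{cases}\tag{1.2}$$

**Main Theorem (Informal)** *Under the hypotheses of (1.1),*
$$\mathbb P(\mathcal E_n\ge\varepsilon)\le\exp(-cn\varepsilon^{q\vee2})\qquad\text{for }\varepsilon\ge C\,r_q(J^2/n).$$
*For every $q$, both the exponent and the threshold are optimal up to constants, including all logarithmic factors.*

The paper contributes the following.

- It gives the exact worst-case rate for every $q$. In particular, for all $q<2$, risk aversion costs only a constant factor relative to the risk-neutral rate.
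- It identifies an iterated logarithm at $q=2$. This factor is attained by the proportional hazard distortion $\sqrt t$.
- It gives a bound that needs no exponent $q$, and applies it to inverse S-shaped distortions.
- For goal functions with an envelope in $L^r$, it raises the rate exponent from $1/(2q)-1/r$ to the optimal $(1/q-1/r)\wedge1/2$.

The proof of (1.1) bounds the error of the Average Value at Risk at tail probability $t$ by a multiple of $J/(t\sqrt n)$. This ignores the small variance of tail events. Exploiting that variance is difficult because the level sets $\{G(\theta,\cdot)>y\}$ may form an arbitrarily rich class, as they do for Lipschitz functions on an interval. We show that, apart from a small $L^2$ error, the tail of each goal function is supported in one of few sets of small measure. We call these sets containers. A chaining argument then treats all tail probabilities jointly.

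### 1.1. Related literature

The closest work is [10], whose framework and use of the Kusuoka representation we adopt. Before it, Bartl and Tangpi [5] obtained the rate $n^{-1/(2q)}$ for linear goal functions, together with a lower bound of order $n^{-1/q}$. Krätschmer [12] used uniform entropy for several specific families of risk measures.

The exponent $1/(q\vee2)$ is known in special cases. Duchi and Namkoong [8] found it, up to logarithms, for Cressie–Read risk measures, using sup-norm covers. Aigner-Horev, Rosenberg and Weiss [1] treat the same risk measures for the 0–1 loss and Vapnik–Chervonenkis (VC) classes, with agnostic bounds that are tight up to logarithms. They use an increment estimate similar to (7.1) below. Li [13] gives upper and lower bounds for $\phi$-divergence risk measures of a single bounded loss.

For a fixed program whose level sets form a VC class, the upper bound $(\log n/n)^{1/(q\vee2)}$ follows readily from relative deviation inequalities [21]; see also [15]. None of these sharper results applies under the entropy condition alone.

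Our containers are built from the one-inclusion predictor of Haussler, Littlestone and Warmuth [9]. Its use for partially defined labels and for packing bounds goes back to Bartlett and Long [6]; see also [2]. Alon, Hanneke, Moran and Waknine [3] construct covers of real-valued classes by iterating covers of partial binary classes. Removing logarithms by summing dimensions over coarser scales is an idea of Rudelson and Vershynin [16]. The term "container" is borrowed from [4, 17].

### 1.2. Outline

Section 2 fixes the assumptions. Section 3 states the upper and lower bounds. Sections 4 and 5 treat inverse S-shaped distortions and unbounded goal functions, and Section 6 discusses limitations. The proofs are in Section 7. The Appendix states the classical results that they use.

## 2. Set up

We work on a complete atomless probability space. Let $\mathcal X\supseteq L^\infty$ be a space of random variables as in [10, Section 2], for instance $L^p$. Let $\rho:\mathcal X\to\mathbb R$ be convex, monotone, cash-invariant and law-invariant, with $\rho(0)=0$. We assume the Lebesgue property, that is, continuity along uniformly bounded, almost surely convergent sequences.

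A distortion function $h$ defines
$$\rho_h(X):=\int_{-\infty}^0[h(\mathbb P(X>y))-1]\,dy+\int_0^\infty h(\mathbb P(X>y))\,dy.$$
The Kusuoka representation [10, Proposition A.1] can be written as
$$\rho(X)=\sup_\mu\big(\rho_{h_\mu}(X)-\beta_\rho(\mu)\big),\qquad h_\mu(t):=\int_{[0,1)}\frac{t\wedge(1-\alpha)}{1-\alpha}\,\mu(d\alpha).\tag{2.1}$$
Here $\mu$ runs over the probability measures on $[0,1)$, and $\beta_\rho(\mu):=\sup\{\rho_{h_\mu}(X):X\in L^\infty,\ \rho(X)\le0\}$ is convex and nonnegative. Since $h_\mu(t)\ge t$ and $\inf\beta_\rho=0$, we have $\rho(X)\ge\mathbb EX$. Hence $\beta_\rho(\delta_0)=0$.

A *profile* is a nondecreasing function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $\varphi(t)/t$ nonincreasing. For $b>0$, define the profile
$$\varphi_b(t):=\sup\{h_\mu(t):\beta_\rho(\mu)\le b\}\in[t,1].$$
If $\rho$ is coherent, $\varphi_b(t)$ is the risk of an indicator with mean $t$, whatever the value of $b$.

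Let $P$ be the law of $Z$ and $P_n$ the empirical measure. We use the following assumptions.

**(A 1)** Each $G(\theta,\cdot)$ is Borel measurable.

**(A 2)** $|G(\theta,\cdot)|\le\xi$ for all $\theta$, where $\xi>0$ is Borel measurable and $\xi(Z)\in\mathcal X$.

**(A 3)** For some countable $\bar\Theta\subseteq\Theta$, every $\theta\in\Theta$ satisfies $\inf_{\vartheta\in\bar\Theta}P|G(\theta,\cdot)-G(\vartheta,\cdot)|=0$. Almost surely, the same statement holds with $P_n$ in place of $P$.

**(R$_q$)** $N_{q,b}:=\sup_{0<t\le1}\varphi_b(t)/t^{1/q}<\infty$ for all $b>0$.

The first three are those of [10]. Condition (R$_q$) is (A 5) there, and it reduces to (A 4) there for coherent $\rho$.

For $\mathbb F^\Theta:=\{G(\theta,\cdot):\theta\in\Theta\}$, the uniform entropy integral is
$$J(\mathbb F^\Theta,\xi,\delta):=\int_0^\delta\sup_Q\sqrt{\log\big(2N(\eta\|\xi\|_{Q,2},\mathbb F^\Theta,L^2(Q))\big)}\,d\eta,$$
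where $N(\cdot)$ denotes covering numbers and $Q$ runs over finitely supported probability measures. Throughout, $J$ is a finite number with $J\ge1\vee J(\mathbb F^\Theta,\xi,1)$. Since $J(\mathbb F^\Theta,\xi,1)\le8J(\mathbb F^\Theta,\xi,1/8)$, this is the entropy condition of [10].

We assume $n\ge J^2$ and keep the notation $\tau,\ell$ of (1.2). We also write
$$\Delta_n:=\sup_{\theta\in\bar\Theta}|\mathcal R_\rho(\hat F_{n,\theta})-\mathcal R_\rho(F_\theta)|.$$
Positive constants $c,C$ may change between occurrences. They are absolute unless a dependence is indicated.

## 3. Deviation probabilities

In this section (A 1)–(A 3) hold with $\xi\equiv B$. By (A 3) and the Lebesgue property, both infima in $\mathcal E_n$ can be restricted to $\bar\Theta$. Thus $\mathcal E_n\le\Delta_n$ almost surely.

**Theorem 3.1** *Assume (R$_q$) and put $N:=N_{q,3B}$. For every $x\ge1$,*
$$\mathbb P\Big(\Delta_n>C_qNB\big[r_q(\tau)+(x/n)^{1/(q\vee2)}\big]\Big)\le e^{-x}.\tag{3.1}$$
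*In particular, whenever $\varepsilon\ge3C_qNB\,r_q(\tau)$,*
$$\mathbb P(\mathcal E_n\ge\varepsilon)\le\exp\Big(-n\Big(\frac{\varepsilon}{3C_qNB}\Big)^{q\vee2}\Big).$$

See Section 7.1 for the proof.

**Example 3.2** The proportional hazard distortion $h(t)=t^{1/q}$ has $N=1$. For fixed $J$, the rates compare as follows.

| $h(t)$ | Rate in [10] | Theorem 3.1 |
|---|---|---|
| $t^{2/3}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| $t^{1/2}$ | $n^{-1/4}$ | $(\log n\,\log\log n/n)^{1/2}$ |
| $t^{1/3}$ | $n^{-1/6}$ | $(\log n/n)^{1/3}$ |

### 3.1. Sharpness of Convergence Rates

A *$J$-program* consists of a finite set $\Theta$, a finitely supported law $P$, and a goal function $0\le G\le1$ with $J(\mathbb F^\Theta,1,1)\le J$.

**Theorem 3.3** *There is an absolute constant $J_0$ with the following property. Let $q\ge1$, $\rho=\rho_h$ with $h(t)=t^{1/q}$, $J\ge J_0$ and $n\ge J^2$.*

*(i) Some $J$-program satisfies $\mathbb P(\mathcal E_n\ge c_qr_q(\tau))\ge c_q$.*

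*(ii) For $3\le x\le n$, some $J$-program satisfies $\mathbb P\big(\mathcal E_n\ge c_q(x/n)^{1/(q\vee2)}\big)>e^{-x}$.*

Consequently, for $x$ between a constant depending on $q$ and $n$, the worst-case $(1-e^{-x})$-quantile of $\mathcal E_n$ has exactly the order in (3.1). The proof is in Section 7.2.

### 3.2. A Bound without the Power Condition

For a profile $\varphi$, put $w_k:=2^k\varphi(4^{-k})$, $w_L^*:=\max_{1\le k\le L}w_k$, and
$$\Psi_\varphi(x):=\inf_{L\in\mathbb N}\Big[\varphi(4^{-L})+\sqrt\tau\,\min\Big\{\sum_{k=1}^Lw_k\sqrt k,\ w_L^*\sqrt{L\log(2L)}\Big\}+w_L^*\sqrt{\frac xn}\,\Big].$$

**Theorem 3.4** *Let $\varphi=\varphi_{3B}$ and $1\le x\le n$.*

*(i) $\mathbb P(\Delta_n>CB\Psi_\varphi(x))\le e^{-x}$.*

*(ii) Suppose $\varphi(t)\le A_0(t/s)^\alpha\varphi(s)$ for $0<s\le t\le1$, with $\alpha<1/2$. Then $\Psi_\varphi(x)\le C_{A_0,\alpha}[\varphi(\tau\ell)+\varphi(x/n)]$.*

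*(iii) Let $\rho$ be coherent and $J\ge J_0$. Some $J$-program has $\mathbb P(\mathcal E_n\ge c\varphi(\tau\ell))\ge1/2$, and some $J$-program has $\mathbb P(\mathcal E_n\ge\varphi(x/n)/2)\ge e^{-x}$.*

Thus the bound is sharp for each individual coherent risk measure satisfying the condition in (ii).

## 4. Inverse S-Shaped Distortion Functions

Let $h$ be a continuous distortion function that is concave on $[0,p_0]$ and convex on $[p_0,1]$. Following [10, Lemma 4.1], we split it into the concave profiles
$$h_1(t):=h(t\wedge p_0),\qquad h_2(t):=1-h((1-t)\vee p_0).$$

**Theorem 4.1** *Assume (A 1)–(A 3) with $\xi\equiv B$, and define $\mathcal E_n$ using $\rho_h$. For $x\ge1$,*
$$\mathbb P\big(\mathcal E_n>CB[\Psi_{h_1}(x)+\Psi_{h_2}(x)]\big)\le2e^{-x}.$$

**Example 4.2** For the Tversky–Kahneman distortion with parameter $\beta$, both profiles are $O(t^\beta)$ by [10, Example 4.4]. If $\beta>1/2$, Theorem 4.1 and (7.2) give the rate $n^{-1/2}$, compared with $n^{-\beta/2}$ in [10]. This covers the estimates $\beta=0.61$ and $\beta=0.69$ of [19].

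## 5. Unbounded Case

**Theorem 5.1** *Assume (A 1)–(A 3) and (R$_q$). Let $q<r<\infty$, $\|\xi\|_{P,r}\le R<\infty$ and $b\ge4\rho(2\xi(Z))$. Let $x\ge1$ satisfy $u:=(J^2+x)/n\le1$. Put $\kappa:=1/q-1/r$ and*
$$\varepsilon:=C_{q,r}N_{q,b}R\cdot\begin{cases}u^{\kappa\wedge1/2},&\kappa\ne1/2,\\ u^{1/2}\log^{3/2}(e/u),&\kappa=1/2.\end{cases}$$
*If $\varepsilon\le b/8$, then*
$$\mathbb P\big(\mathcal E_n>\varepsilon,\ P_n\xi^r\le R^r\big)\le e^{-x}.$$

For coherent $\rho$ the restriction $\varepsilon\le b/8$ is void, because $N_{q,b}$ does not depend on $b$. With $R^r=2P\xi^r$, the auxiliary event is the one in [10, Theorem 5.1]. That theorem needs $r>2q$ to give convergence, whereas $r>q$ suffices here.

The exponent is optimal. Take $h(t)=t^{1/q}$ and the single loss $G=(2n)^{1/r}\mathbb 1_A$ with $P(A)=1/(2n)$, $\xi=G+1$ and $R=2$. With probability at least $1/2$ the sample misses $A$, and then $\mathcal E_n=(2n)^{-\kappa}$. A fair Bernoulli loss rules out exponents above $1/2$.

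## 6. Conclusion and Discussion

Theorems 3.1 and 3.3 settle the tightness question of [10]. The lower bounds are worst-case statements about SAA, and the programs attaining them depend on $n$.

Our constants are effective, but we have not evaluated them. Those of [10] are numerical, so that bound remains preferable at $q=1$, where it already has the right order. We do not claim that the logarithm at $\kappa=1/2$ in Theorem 5.1 is sharp.

## 7. Proofs

Call a class $\mathbb F$ of $[0,1]$-valued functions *$J$-regular* if there is a nonincreasing function $H\ge\log2$, with $\int_0^1\sqrt{H}\le J$, such that $\mathbb F$ can be covered by at most $e^{H(\eta)}$ balls of radius $\eta$ in $L^2(Q)$ for every $\eta>0$ and every finitely supported $Q$. The centres are arbitrary, so subclasses inherit the property. If $\xi\equiv B$, each of the two classes $\{(B\pm G(\theta,\cdot))/(2B):\theta\in\bar\Theta\}$ is $J$-regular.

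For a profile $\varphi$ and survival functions $S,S'$, put
$$D_\varphi(S,S'):=\sup_h\int|h(S(y))-h(S'(y))|\,dy.$$
The supremum is over concave nondecreasing $h$ with $0\le h\le\varphi$. This distance satisfies the triangle inequality. By concavity, each such $h$ satisfies
$$|h(s)-h(t)|\le|s-t|\,\frac{\varphi(v)}{v}\qquad\text{for }0<v\le s\vee t.\tag{7.1}$$

Given a finitely supported $Q$ and a function $f$, define the layers
$$I_k(f):=\{y\in[0,1):4^{-k}<Q(f>y)\le4^{1-k}\},\qquad k\ge1.$$
The following estimate is the core of the paper. It is proved in Sections 7.3 and 7.4.

**Proposition 7.1** *Let $\mathbb F$ be $J$-regular. Let $W(g)=\langle\zeta,\Gamma g\rangle$, where $\zeta$ is uniform on $\{-1,1\}^n$ and $\Gamma:L^2(Q)\to\mathbb R^n$ is linear with norm at most $1$. For every nonempty $K\subseteq\{1,\dots,L\}$,*
$$\mathbb E\sup_{f\in\mathbb F}\sum_{k\in K}2^k\int_{I_k(f)}|W(\mathbb 1_{f>y})|\,dy\le CJ\sqrt{L\log(2|K|)}.$$

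### 7.1. Proofs of Theorem 3.1 and Theorem 3.4(i), (ii)

**Proposition 7.2** *Let $\mathbb F$ be a countable $J$-regular class of measurable functions. Let $S_f,\hat S_f$ be the survival functions of $f$ under $P,P_n$. For every profile $\varphi$ and $x\ge1$,*
$$\mathbb P\Big(\sup_fD_\varphi(\hat S_f,S_f)>C\Psi_\varphi(x)\Big)\le e^{-x}.$$

**Proof** We may assume $\varphi\not\equiv0$. Fix $L$ attaining the infimum in $\Psi_\varphi(x)$ up to a factor $2$. Note that $\varphi(v)/v\le2^kw_k$ for $v>4^{-k}$.

Apply (7.1) with $v=S_f(y)$, and use $\mathbb E|\hat S_f-S_f|\le\min\{2S_f,\sqrt{S_f/n}\}$. For each fixed $f$ this gives
$$\mathbb ED_\varphi(\hat S_f,S_f)\le m:=2\varphi(4^{-L})+2w_L^*/\sqrt n.$$
Let $\hat S'_f$ come from an independent sample $Z_1',\dots,Z_n'$. For any $f$ selected using the first sample, Markov's inequality gives $D_\varphi(\hat S_f',S_f)\le2m$ with conditional probability at least $1/2$. Therefore
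$$\mathbb P\Big(\sup_fD_\varphi(\hat S_f,S_f)>t+2m\Big)\le2\,\mathbb P\Big(\sup_fD_\varphi(\hat S_f,\hat S'_f)>t\Big).$$

Let $Q$ be the empirical measure of the pooled sample. Apply (7.1) with $v=Q(f>y)$, and note that $|\hat S_f(y)-\hat S'_f(y)|\le2v$. We obtain
$$\sup_fD_\varphi(\hat S_f,\hat S_f')\le2\varphi(4^{-L})+\sup_f\sum_{k=1}^Lw_k2^k\int_{I_k(f)}|\hat S_f-\hat S'_f|\,dy.$$
Randomly swapping $Z_i$ and $Z_i'$ preserves both $Q$ and the joint law. So the last supremum has the law of $2Y/\sqrt n$, where
$$Y:=\sup_f\sum_{k=1}^Lw_k2^k\int_{I_k(f)}|W(\mathbb 1_{f>y})|\,dy,\qquad W(g):=\frac1{2\sqrt n}\sum_{i=1}^n\zeta_i\big(g(Z_i)-g(Z_i')\big).$$

Condition on both samples. Proposition 7.1 applies to $W$. Using it for each singleton $K$, or once for $K=\{1,\dots,L\}$, gives
$$\mathbb E_\zeta Y\le CJ\min\Big\{\sum_{k\le L}w_k\sqrt k,\ w_L^*\sqrt{L\log(2L)}\Big\}.$$
The layers are disjoint, and $\|\mathbb 1_{f>y}\|_{Q,2}\le2^{1-k}$ on $I_k(f)$. Hence $Y$ is a convex, $2w_L^*$-Lipschitz function of $\zeta$. By (T2) of the Appendix, it exceeds $\mathbb E_\zeta Y+Cw_L^*\sqrt x$ with probability at most $e^{-x}/2$. Combining these estimates proves the claim. □

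**Proof of Theorem 3.4(i)** If $|X|\le B$, a measure with $\beta_\rho(\mu)>3B$ contributes less than $-2B$ in (2.1), while $\delta_0$ contributes at least $-B$. Such measures can therefore be discarded. It follows that
$$\Delta_n\le2B\sup_fD_{\varphi_{3B}}(\hat S_f,S_f),$$
where $f=(B+G(\theta,\cdot))/(2B)$ and $\theta\in\bar\Theta$. Apply Proposition 7.2. □

**Proof of Theorem 3.4(ii)** The argument works for any profile. Let $u:=(\tau\ell)\vee(x/n)\in[\tau,1]$, and let $L\ge1$ be minimal with $4^{-L}\le u$. Then $4^{-L}\ge u/4$ and $L\le\ell$. For $k\le L$,
$$w_k\le A_02^{-(1-2\alpha)(L-k)}w_L,\qquad w_L\le2\varphi(u)/\sqrt u.$$
Thus each of the three terms defining $\Psi_\varphi(x)$ is at most $C_{A_0,\alpha}\varphi(u)$. □

**Proof of Theorem 3.1** We may assume $x\le n$, since $\Delta_n\le2B$ and $N\ge1$. For $\varphi(t)=t^{1/q}$, we claim that
$$\Psi_\varphi(x)\le C_q\big[r_q(\tau)+(x/n)^{1/(q\vee2)}\big].\tag{7.2}$$
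Here $w_k=2^{k(1-2/q)}$. If $q<2$, the series $\sum_kw_k\sqrt k$ converges, and we let $L\to\infty$. If $q=2$, then $w_k=1$, and we take $L=\lceil\ell\rceil$, so that $\varphi(4^{-L})\le\sqrt\tau$. If $q>2$, the preceding proof applies with $\alpha=1/q$.

Since $\Psi_\varphi$ is monotone and positively homogeneous in $\varphi$, Theorem 3.4(i) gives (3.1). For the last assertion, take $x=n(\varepsilon/(3C_qNB))^{q\vee2}\ge n\tau\ge1$. □

### 7.2. Proofs of Theorem 3.3 and Theorem 3.4(iii)

**Lemma 7.3** *There is an absolute integer $a\ge3$ such that the following holds. Let $Y_1,\dots,Y_m$ count the observations at $m\ge a$ points of equal probability, with common mean $\lambda\ge m^2$. Then*
$$\mathbb E\min_iY_i\le\lambda-\tfrac14\sqrt{\lambda\log m}.$$

**Proof** The variance $s^2$ of $Y_1$ lies in $[\lambda/2,\lambda]$. By the Berry–Esseen theorem, for large $m$,
$$\mathbb P\big(Y_1\le\lambda-s\sqrt{\log m}\big)\ge\Phi(-\sqrt{\log m})-C/m\ge1/m,$$
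where $\Phi$ is the standard normal distribution function. By (T4), the minimum is at most $\lambda-s\sqrt{\log m}$ with probability at least $1/2$. Hence
$$\lambda-\mathbb E\min_iY_i\ge\tfrac12s\sqrt{\log m}-\mathbb E|Y_1-\lambda|\ge\sqrt{\lambda\log m/8}-\sqrt\lambda.$$
This suffices when $a$ is large. □

By (T3), a class $\{G_0+\eta\mathbb 1_A\}$ with $0<\eta\le1$, indexed by sets of VC dimension at most $v$, has entropy integral at most $1+C\eta\sqrt v$. Put $d:=\lfloor c_0J^2\rfloor$. Choose $c_0\le a^{-8}$ small and then $J_0$ large, so that for all $J\ge J_0$ we have $d\ge c_0J^2/2$ and this entropy integral is at most $J$ whenever $\eta\sqrt v\le2\sqrt d$. In particular, $a^8/\tau\le n/d\le C/\tau$.

**Proof of Theorem 3.4(iii)** Let $m\ge64$ be the least integer with $m\log m\ge4n/d$. Then $1/m\ge c\tau\ell$. Let $P$ be uniform on $md$ points, and let the goal functions be the indicators of the $d$-element subsets. This is a $J$-program with optimal value $\varphi(1/m)\ge c\varphi(\tau\ell)$.

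The number of unobserved points has mean at least $md\,e^{-2n/(md)}\ge d\sqrt m\ge8d$. Its variance is at most its mean, because the events of being unobserved are negatively correlated. By Chebyshev's inequality, at least $d$ points are unobserved with probability at least $1/2$. The SAA value is then zero.

For the second claim, take one Bernoulli loss with mean $x/(2n)$. Its risk is at least $\varphi(x/n)/2$, and all observations vanish with probability at least $e^{-x}$. □

**Proof of Theorem 3.3(i)** The case $q>2$ has just been proved. Let $q\le2$, and let $D\ge1$ be an integer with
$$a^{4D2^D}\le n/d.\tag{7.3}$$
The value $D=1$ always qualifies.

*The distribution.* Take $v:=4^Dd$ disjoint rooted trees of depth $D$, and put $m_b:=a^{2^b}$. Each root has $m_1$ children, and each node of generation $b\in\{1,\dots,D-1\}$ has $m_b$ children. Generation $b$ of a tree thus has $m_b$ nodes.

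For each $b\in\{1,\dots,D\}$, divide the trees into $2^{D-b}$ batches of $v_b:=2^{b-D}v$ trees. The generation-$b$ nodes of one batch form a *block*. Enumerate the $M:=2^D-1$ blocks as $U_1,\dots,U_M$, and let $b(i)$ be the generation of $U_i$. Put
$$p_0:=1/2,\qquad p_i:=p_{i-1}/m_{b(i)},\qquad\text{so that}\quad p_M=\tfrac12a^{-D2^D}.$$
Let $P$ spread the mass $p_{i-1}$ uniformly over $U_i$, and put the remaining mass on one extra point. Each node in $U_i$ has mass $p_i/v_{b(i)}$.

*The goal function.* A decision $\theta$ selects one root-to-leaf path in every tree. Let $A_\theta$ be the set of non-root nodes on these paths. Put
$$G(\theta,z):=\frac{i-1+\mathbb 1_{A_\theta}(z)}{M}\quad\text{for }z\in U_i,$$
and $G:=0$ elsewhere. No two nodes of one tree are shattered: either no path contains both, or every path through one of them contains the other. So the sets $A_\theta$ have VC dimension at most $v$. Since $\sqrt v/M\le2\sqrt d$, this is a $J$-program.

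For $y\in[(i-1)/M,i/M)$, we have
$$\{G(\theta,\cdot)>y\}=(A_\theta\cap U_i)\cup U_{i+1}\cup\dots\cup U_M.$$
The probability $s_i$ of this set lies in $[p_i,3p_i]$ and does not depend on $\theta$. Hence all decisions have the same true risk.

*The expected error.* Let $\hat\theta$ move in each tree from the root to a least-observed child, and continue in the same way, breaking ties by a fixed order. Let $\hat s_i$ be the empirical probabilities of its level sets. By concavity of $h$,
$$\mathcal E_n\ge\frac1M\sum_{i=1}^M\big(h(s_i)-h(\hat s_i)\big)\ge\frac1M\sum_{i=1}^Mh'(s_i)(s_i-\hat s_i).\tag{7.4}$$

Fix $i$ and write $b=b(i)$. Given the counts in earlier generations, the generation-$b$ counts in one tree are exchangeable. The expected count of the selected node is therefore the expected minimum over a fixed family of siblings. The size $m$ of that family lies between $\sqrt{m_b}$ and $m_b$. By (7.3), its mean count satisfies
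$$\lambda=np_i/v_b\ge np_M/v\ge m_D^2\ge m^2.$$
Lemma 7.3 now gives
$$\mathbb E(s_i-\hat s_i)\ge\frac{v_b}{4n}\sqrt{\lambda\,2^{b-1}}\ge c\,2^b\sqrt{p_i\,2^Dd/n}.\tag{7.5}$$

If $q<2$, take $D=1$. Since $h'\ge1/2$, we get $\mathbb E\mathcal E_n\ge c\sqrt\tau$.

If $q=2$, take the largest $D$ satisfying (7.3). Then $D2^D\ge c\ell$, and hence $D\ge c\log(e\ell)$. Moreover, $h'(s_i)\ge c/\sqrt{p_i}$ and $\sum_i2^{b(i)}=D2^D\ge DM$. By (7.4) and (7.5),
$$\mathbb E\mathcal E_n\ge cD\sqrt{2^Dd/n}\ge c\sqrt{\tau\ell\log(e\ell)}.$$

Finally, $n^{-1/2}\le r_q(\tau)$, so integrating (3.1) gives $\mathbb E\mathcal E_n^2\le C_qr_q(\tau)^2$. The Paley–Zygmund inequality completes the proof. □

**Proof of Theorem 3.3(ii)** We use the standard two-point method for one Bernoulli loss. For $q\le2$, compare the means $p_0=1/2$ and $p_1=1/2-\sqrt{x/(8n)}$. For $q>2$, compare $p_0=x/(4n)$ and $p_1=0$.

In both cases the risks differ by at least $c_q(x/n)^{1/(q\vee2)}$. The Kullback–Leibler divergence of the second sample law from the first is at most $x/2$. By (T6), under one of the two laws the error is at least half the difference of the risks with probability at least $e^{-x/2}/4>e^{-x}$. □

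### 7.3. Auxiliary Lemmas for the Proof of Proposition 7.1

Let $\nu$ be a finite measure on a finite set $T$ that charges every point. Let $\mathcal P$ be a family of pairs $(A,\bar A)$ with $A\subseteq\bar A\subseteq T$.

A 0–1 labelling of a subset of $T$ is *realizable* if, for some pair, all points labelled $1$ lie in $A$ and all points labelled $0$ lie outside $\bar A$. The *dimension* of $\mathcal P$ is the largest size of a set whose labellings are all realizable.

**Lemma 7.4** *Let $\mathcal P$ have dimension at most $d$, where $d\ge1$. For $V\subseteq T$ and $s>0$, there is a random set $E\subseteq V$ with the following property. For every $(A,\bar A)\in\mathcal P$ with $\nu(\bar A\cap V)\le s$, every $a>0$, and every $A'\subseteq A\cap V$ with $\nu(A')\le a$,*
$$\mathbb P\big(\nu(E)\le4s,\ \nu(A'\setminus E)\le a/32\big)\ge\exp\big(-Cd\log(e+\nu(V)/a)\big).$$

The law of $E$ does not depend on the pair, on $A'$, or on $a$.

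**Proof** Assume $V\neq\emptyset$. For each $S\subseteq T$, the realizable labellings form a subset of $\{0,1\}^S$ of VC dimension at most $d$. Orient its edges as in (T1).

Suppose that disjoint sets $S^1,S^0\subseteq V$, labelled $1$ and $0$, form a realizable labelling. We predict the given labels on $S^1\cup S^0$. At any other point $t$, consider the realizable extensions of the labelling to $t$. If there is exactly one, we follow it. If there are two, we follow the head of the edge joining them. If there is none, we predict $0$.

Let $E(S^1,S^0)$ be the set of points of $V$ with prediction $1$. For all other $(S^1,S^0)$, let $E$ be empty. In a realizable labelled set, at most $d$ points are mispredicted from the remaining ones, because each such point corresponds to an outgoing edge.

A random set *with odds* $o$ includes each $t$ independently with probability $o(t)/(1+o(t))$. It equals $S$ with probability $\prod_{t\in S}o(t)/\prod_{t\in T}(1+o(t))$. Define two laws for independent $S^1,S^0$ through their odds:
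$$\Pi:\quad\frac{d\,\nu(t)}{\nu(V)}\mathbb 1_V(t),\quad\frac{d\,\nu(t)}s\mathbb 1_V(t);\qquad\qquad\Pi^*:\quad\frac{96d\,\nu(t)}a\mathbb 1_{A'}(t),\quad\frac{d\,\nu(t)}s\mathbb 1_{V\setminus\bar A}(t).$$
The random set of the lemma is $E(S^1,S^0)$ under $\Pi$.

Give $A'$ the true label $1$ and $V\setminus\bar A$ the true label $0$. Under $\Pi^*$, the set $S=S^1\cup S^0$ carries its true labels, and its odds $o^*$ are the sum of the two displayed odds. For $t\notin S$, we have $o^*(t)\Pi^*(S)=\Pi^*(S\cup\{t\})$. Hence
$$\mathbb E^*\sum_to^*(t)\mathbb 1\{t\text{ is mispredicted from }S\}=\mathbb E^*\#\{t\in S:t\text{ is mispredicted from }S\setminus\{t\}\}\le d.$$
This says that
$$\mathbb E^*\big[96\,\nu(A'\setminus E)/a+\nu(E\setminus\bar A)/s\big]\le1.$$
Also $\mathbb E^*|S^1|\le96d$. By Markov's inequality, with $\Pi^*$-probability at least $1/3$ the bracket is at most $3$ and $|S^1|\le288d$. On that event, $E$ has both required properties.

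Finally, the product formula shows that, on the support of $\Pi^*$,
$$\frac{\Pi(S^1,S^0)}{\Pi^*(S^1,S^0)}\ge\Big(\frac a{96\,\nu(V)}\Big)^{|S^1|}e^{-d}\,e^{-d\nu(\bar A\cap V)/s}.$$
Summing over the event just found proves the lemma. □

The next lemma produces the containers.

**Lemma 7.5** *Let $j\ge0$ be an integer and $\Lambda\ge1$. Let $\mathcal A$ be a class of functions $\psi:T\to(-2^j,2^j]$ with*
$$\nu(\psi>0)\le1,\qquad\nu(\psi>-2^l)\le s_l:=\exp(4\cdot2^{3l/2}\Lambda)\quad(0\le l\le j).$$
*Suppose that, for $0\le l<j$ and every real $t$, the family $\mathcal P_{l,t}$ of pairs $(\{\psi>t+2^l\},\{\psi>t\})$, $\psi\in\mathcal A$, has dimension at most $d_l$, where $d_l\ge1$. Then there is a random set $E\subseteq T$ such that, for each $\psi\in\mathcal A$, the event*
$$\nu(E)\le5,\qquad\int_0^\infty\nu(\{\psi>t\}\setminus E)^{1/2}\,dt\le2$$
*has probability at least $\exp\big(-C\Lambda\sum_{l<j}(l+1)2^{3l/2}d_l\big)$.*

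**Proof** A *draw* means a fresh copy of the random set of Lemma 7.4. We make two passes, neither of which refers to a particular $\psi$.

First put $V_j:=T$. For $l=j-1,\dots,0$, let $V_l$ be the union of $l+2$ draws with $\mathcal P=\mathcal P_{l,-2^l}$, $V=V_{l+1}$ and $s=s_l$.

Next put $t_l:=2^l-1$ and $E_0:=\emptyset$. For $l=0,\dots,j-1$, let $E_{l+1}$ be the union of $E_l$ and one draw with $\mathcal P=\mathcal P_{l,t_l}$, $V=V_l\setminus E_l$ and $s=16^{-l}$. Set $E:=E_j$.

Now fix $\psi$. We specify $A'$ and $a$ for each draw, and call the draw successful if the event in Lemma 7.4 occurs.

In draw $i=0,\dots,l+1$ for $V_l$, take $a=32^{-i}$, and let $A'$ be the part of $\{\psi>0\}\cap V_{l+1}$ missed by the previous draws for $V_l$. As long as all draws succeed, these choices are admissible, and downward induction gives
$$\nu(V_l)\le4(l+2)s_l,\qquad\nu(\{\psi>0\}\setminus V_l)\le32^{-l-2}+32^{-l-2}\le32^{-l-1}.$$

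In the second pass, take $a=16^{-l}$ and $A'=(\{\psi>t_{l+1}\}\cap V_l)\setminus E_l$. These choices are admissible if
$$\nu(\{\psi>t_l\}\setminus E_l)\le16^{-l}.$$
This holds for $l=0$. A successful draw carries it from $l$ to $l+1$, because $16^{-l}/32+32^{-l-1}\le16^{-l-1}$.

If all draws succeed, then $\nu(E)\le4\sum_l16^{-l}\le5$. Since $\psi\le t_{j+1}$, the integral in the statement is at most $\sum_{l\le j}2^l4^{-l}\le2$.

There are $l+3$ draws with index $l$. Given that the earlier draws succeeded, each of them has $\log(e+\nu(V)/a)\le C2^{3l/2}\Lambda$. Multiplying the conditional probabilities from Lemma 7.4 completes the proof. □

### 7.4. Proof of Proposition 7.1

Write $\|\cdot\|$ for the norm of $L^2(Q)$. A sum of distinct powers of $2$ is at most twice its largest term. Hence, for any sets $A_k$,
$$\Big\|\sum_k2^k\mathbb 1_{A_k}\Big\|^2\le4\sum_k4^kQ(A_k).\tag{7.6}$$
The supremum in the proposition equals
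$$\sup_{f,\sigma}W\Big(\sum_{k\in K}2^kg_k\Big),\qquad g_k:=\int_{I_k(f)}\sigma(y)\mathbb 1_{f>y}\,dy,$$
where $\sigma:[0,1)\to\{-1,1\}$ is measurable. For a given $f$, put $x_k:=\inf\{y\ge0:Q(f>y)\le4^{-k}\}$. Then $x_0=0$, $I_k=[x_{k-1},x_k)$ and $Q(f>x_k)\le4^{-k}$.

**Step 1: Grouping the layers.** The *cells* at scale $j\ge0$ are the intervals $[i2^{-j},(i+1)2^{-j})\subseteq[0,1)$. Call $k\in K$ *active* at scale $j$ if $I_k$ contains a cell. An active index stays active at finer scales. The quantity
$$\lambda_j(k):=\sum_{i=1}^L\big(1+2^j|x_i-x_{k-1}|\big)^{-3/2}\le L$$
measures how many layers lie near layer $k$. We need three of its properties.

First, $\lambda_j(k)\le\lambda_{j-1}(k)\le4\lambda_j(k)$.

Second, the points $x_{k-1}$ with $k$ active are $2^{-j}$-separated. Summing over $k$ for each fixed $i$ gives $\sum_{k\text{ active}}\lambda_j(k)\le6L$.

Third, for $t\ge0$,
$$4^{k-1}Q(f>x_{k-1}-t2^{-j})\le4^{(1+t)^{3/2}\lambda_j(k)}.\tag{7.7}$$
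Indeed, let $m$ count the indices $1\le i\le k-1$ with $x_i>x_{k-1}-t2^{-j}$. Then $m\le(1+t)^{3/2}\lambda_j(k)$, and the probability in (7.7) is at most $4^{-(k-1-m)}$.

For $b\ge0$, put
$$\Lambda_b:=4^b\big(\log(2|K|)+L/|K|\big)\ge4^b.$$
Let $K_{j,b}$ consist of the active $k$ for which $b$ is minimal with $\lambda_j(k)\le\Lambda_b$. We have $|K_{j,0}|\Lambda_0\le CL\log(2|K|)$. For $b\ge1$, every $k\in K_{j,b}$ satisfies $\Lambda_b<4\lambda_j(k)\le4L$. So $\sum_{b\ge1}|K_{j,b}|\Lambda_b\le24L$, and at most $C\log(2|K|)$ groups are nonempty. By the Cauchy–Schwarz inequality,
$$\sum_{b\ge0}\sqrt{|K_{j,b}|\Lambda_b}\le C\sqrt{L\log(2|K|)}.\tag{7.8}$$

**Step 2: A net for each group.** Define the nondecreasing sequence
$$H_j:=2^j+\sum_{l=0}^j(l+1)2^{3l/2}H(2^{l-j-2}).$$
We construct a set $\mathcal N_{j,b}$ of at most $\exp(C\Lambda_bH_j)$ elements $(K',(\pi_k)_{k\in K'})$. For each $(f,\sigma)$, it will contain an element with $K'=K_{j,b}$ and
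$$\Big\|\sum_{k\in K'}2^k|g_k-\pi_k|\Big\|\le C2^{-j}\sqrt{|K'|}.\tag{7.9}$$

Write $\gamma=2^{-j}$. There is a sign function $\tilde\sigma$, constant on cells, with $|\int_0^y(\sigma-\tilde\sigma)|\le\gamma$ for all $y$. To see this, choose the signs successively so that the bound holds at the right endpoint of each cell. Within a cell the integral is monotone.

For $k\in K'=K_{j,b}$, let $\tilde I_k$ be the union of the cells in $I_k$, and let $y_k\ge x_{k-1}$ be its left endpoint. The function
$$\chi_k(t):=\int_{\tilde I_k}\tilde\sigma(y)\mathbb 1_{t>y}\,dy$$
is 1-Lipschitz and vanishes for $t\le y_k$. Since $|I_k\setminus\tilde I_k|\le2\gamma$,
$$|g_k-\chi_k\circ f|\le4\gamma\mathbb 1_{f>x_{k-1}}.\tag{7.10}$$

Call $(K',(\tilde I_k)_{k\in K'},\tilde\sigma)$ the *type* of $(f,\sigma)$. A type assigns to each cell a sign and at most one index. So there are at most $(2|K|+2)^{2^j}\le\exp(C\Lambda_b2^j)$ types. Fix one with $K'\ne\emptyset$, and put
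$$T:=\operatorname{supp}(Q)\times K',\qquad\nu(z,k):=\frac{4^{k-1}Q(\{z\})}{|K'|},\qquad\psi_f(z,k):=\frac{f(z)-y_k}\gamma.$$

We check the hypotheses of Lemma 7.5, with $\Lambda=\Lambda_b$, for the functions $\psi_f$ of this type. They take values in $(-2^j,2^j]$, and $\nu(\psi_f>0)\le1$. By (7.7),
$$\nu(\psi_f>-2^l)\le4^{(1+2^l)^{3/2}\Lambda_b}\le s_l.$$

For the dimension, suppose that all labellings of $m$ points $(z_i,k_i)$ are realizable in $\mathcal P_{l,t}$, and choose one $f$ for each labelling. Two of these functions differ by more than $2^l\gamma$ at $z_i$ whenever their $i$-th labels differ. Within a ball of radius $2^l\gamma/4$ in $L^2(m^{-1}\sum_i\delta_{z_i})$, any two labellings thus differ in at most $m/4$ places. By Hoeffding's inequality, the ball contains at most $2^me^{-m/8}$ of the chosen functions. Therefore $m\le d_l:=8H(2^{l-j-2})$.

Let $E$ be the random set of Lemma 7.5. Put $E^k:=\{z:(z,k)\in E\}$ and $\omega:=\sum_{k\in K'}2^k\mathbb 1_{E^k}$. Apply regularity to the probability measure proportional to $\omega^2Q$. This gives at most $e^{H(\gamma)}$ centres such that each $f\in\mathbb F$ has a centre $f'$ with $\|\omega(f-f')\|\le\gamma\|\omega\|$. If $\omega=0$, use one arbitrary centre. Draw $f'$ uniformly from the centres, and set
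$$\pi_k:=\mathbb 1_{E^k}\cdot\chi_k\circ f'.$$
The law of $(\pi_k)$ depends only on the type and on $j,b$. Pointwise,
$$\sum_{k\in K'}2^k|\chi_k\circ f-\pi_k|\le\omega|f-f'|+\gamma\int_0^\infty\sum_{k\in K'}2^k\mathbb 1_{\{\psi_f(\cdot,k)>t\}\setminus E^k}\,dt.$$

For each $(f,\sigma)$ of this type, with probability at least $p:=\exp(-C\Lambda_bH_j)$ the event of Lemma 7.5 occurs and a suitable centre is drawn. By (7.6) and Minkowski's inequality, the norm of the right-hand side is then at most $4\gamma\sqrt{|K'|}(\sqrt5+2)$. Together with (7.10), this bounds the left-hand side of (7.9) by $r:=33\gamma\sqrt{|K'|}$.

That left-hand side is a distance between tuples. We have shown that the ball of radius $r$ around each tuple $(g_k)$ of this type has probability at least $p$. A family of such tuples with mutual distances above $2r$ therefore has at most $1/p$ members, and a maximal such family is a $2r$-net. The union of these nets over all types, together with the empty tuple, is $\mathcal N_{j,b}$.

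**Step 3: Chaining.** For $(f,\sigma)$, let $\pi_k^j$ be the approximation of $g_k$ from the net of its group at scale $j$. Put $\pi_k^j:=0$ for inactive $k$ and for $j=-1$, and put $K_{-1,b}:=\emptyset$. Every nonempty layer is eventually active, so (7.9) gives
$$\sum_{k\in K}2^kg_k=\sum_{j\ge0}\sum_{b\ge0}\delta_{j,b},\qquad\delta_{j,b}:=\sum_{k\in K_{j,b}}2^k(\pi_k^j-\pi_k^{j-1}).$$

By the first property of $\lambda_j$, an index $k\in K_{j,b}$ either lies in $K_{j-1,b}\cup K_{j-1,b+1}$ or has just become active. In the latter case $|I_k|\le4\cdot2^{-j}$, so $|g_k|\le4\cdot2^{-j}\mathbb 1_{f>x_{k-1}}$. Thus $\delta_{j,b}$ is determined by three net elements and takes at most $\exp(C\Lambda_bH_j)$ values. By (7.6) and (7.9),
$$\|\delta_{j,b}\|\le C2^{-j}\Big(\sqrt{|K_{j,b}|}+\sqrt{|K_{j-1,b}|}+\sqrt{|K_{j-1,b+1}|}\Big).$$

Let $M_j$ be the supremum of $|W(\delta)|/(\|\delta\|\sqrt{\Lambda_bH_j})$ over all $b$ and all nonzero values $\delta$ of $\delta_{j,b}$. Hoeffding's inequality and a union bound give
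$$\mathbb P(M_j>t)\le2\sum_{b\ge0}\exp\big((C-t^2/2)\Lambda_bH_j\big).$$
Since $\Lambda_bH_j\ge4^b$, we get $\mathbb EM_j\le C$. By (7.8), the expectation in the proposition is therefore at most
$$C\sqrt{L\log(2|K|)}\sum_{j\ge0}2^{-j}\sqrt{H_j}.$$
Finally, substituting $i=j-l$,
$$\sum_{j\ge0}2^{-j}\sqrt{H_j}\le C+\sum_{l\ge0}\sqrt{l+1}\,2^{-l/4}\sum_{i\ge0}2^{-i}\sqrt{H(2^{-i-2})}\le CJ.\qquad\square$$

### 7.5. Proof of Theorem 4.1

Continuity of $h$ gives the Lebesgue property, so again $\mathcal E_n\le\Delta_n$ almost surely. We have
$$h(t)=h_1(t)-h_2(1-t)+1-h(p_0).$$
If $S$ is the survival function of $X$, then $1-S(y)=\mathbb P(-X>-y)$ for almost every $y$. Hence $\Delta_n/(2B)$ is at most the supremum of $D_{h_1}(\hat S_f,S_f)$ over the class $(B+G)/(2B)$, plus the supremum of $D_{h_2}(\hat S_f,S_f)$ over the class $(B-G)/(2B)$. Apply Proposition 7.2 to each. □

### 7.6. Proof of Theorem 5.1

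In this subsection, constants may depend on $q$ and $r$. For survival functions, put
$$d_q(S,S'):=\int_{\mathbb R}|S(y)^{1/q}-S'(y)^{1/q}|\,dy.$$

**Lemma 7.6** *Let $|X|\le\xi(Z)$ and $X'\in\mathcal X$ have survival functions $S,S'$, and let $b\ge4\rho(2\xi(Z))$. If $\delta:=qN_{q,b}\,d_q(S,S')\le b/8$, then $|\rho(X)-\rho(X')|\le\delta$.*

**Proof** Let $\beta=\beta_\rho(\mu)<\infty$. If $\beta>b$, the mixture $(b/\beta)\mu+(1-b/\beta)\delta_0$ has penalty at most $b$. So in all cases $h_\mu(t)\le(1\vee\beta/b)N_{q,b}t^{1/q}$. Since $(t-s)t^{1/q-1}\le q(t^{1/q}-s^{1/q})$ for $s<t$, inequality (7.1) yields
$$|\rho_{h_\mu}(X)-\rho_{h_\mu}(X')|\le(1\vee\beta/b)\delta.$$
Also, $\rho_{h_\mu}(X)\le\frac12[\rho(2\xi(Z))+\beta]\le b/8+\beta/2$. For $\beta>b$, it follows that $\rho_{h_\mu}(X')-\beta\le-b/4$.

On the other hand, $\delta_0$ contributes $\mathbb EX'\ge-P\xi-\delta\ge-b/4$ to (2.1). So only measures with $\beta\le b$ matter for $X'$, and likewise for $X$. The claim follows. □

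Since $r>q$, dominated convergence shows that $L^1$ convergence of losses bounded by $\xi$ implies convergence in $d_q$. Thus (A 3) and Lemma 7.6 again give $\mathcal E_n\le\Delta_n$ almost surely. By Lemma 7.6, it remains to bound the supremum over $\bar\Theta$ of the $d_q$-distance between the empirical and true survival functions $\hat S,S$. This distance is homogeneous, so we may assume $R=1$.

For $y<-2$, Markov's inequality gives $S(y)\ge1/2$, and hence
$$|\hat S^{1/q}-S^{1/q}|\le2|\hat S-S|\le2q\,|(1-\hat S)^{1/q}-(1-S)^{1/q}|.$$
It therefore suffices to treat the two classes of nonnegative functions $g=(G(\theta,\cdot)+2)^+$ and $g=(-G(\theta,\cdot))^+$.

Let $U_0:=\{\xi\le1\}$ and $U_j:=\{2^{j-1}<\xi\le2^j\}$ for $j\ge1$. Put $p_j:=P(U_j)$, $\hat p_j:=P_n(U_j)$ and
$$T_j:=\sup_g\int_0^\infty\big|P_n(\{g>y\}\cap U_j)^{1/q}-P(\{g>y\}\cap U_j)^{1/q}\big|\,dy.$$
By the triangle inequality in $\ell^q$, the quantity to be bounded is at most $\sum_jT_j$.

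On the event $\{P_n\xi^r\le1\}$, both $p_j$ and $\hat p_j$ are at most $\bar p_j:=2^{-(j-1)r}$. Let $j_0$ be maximal with $\bar p_{j_0}\ge u$. Since $g\le2^{j+2}$ on $U_j$, on this event
$$\sum_{j>j_0}T_j\le\sum_{j>j_0}2^{j+2}\bar p_j^{1/q}\le Cu^\kappa.$$

For $j\le j_0$, put $m_j:=j\wedge(j_0-j)$, $x_j:=x+3+m_j$ and $u_j:=(J^2+x_j)/n\le(4+m_j)u$. Let $\alpha:=1/2$ if $q<2$, and fix $\alpha\in(\kappa,1/q)$ otherwise.

The class $\{2^{-j-2}g\mathbb 1_{U_j}\}$ is $J$-regular, because $\xi\le2^j$ on $U_j$. Condition on which observations fall in $U_j$, and apply Proposition 7.2 and (7.2) to the law $P(\cdot\mid U_j)$. With probability at least $1-e^{-x_j}$,
$$T_j\le2^{j+2}\Big[|\hat p_j^{1/q}-p_j^{1/q}|+C\hat p_j^{1/q}(u_j/\hat p_j)^\alpha\Big].$$
This bound is trivial if $0<\hat p_j<u_j$, and its last term is absent if $\hat p_j=0$.

By (T5), $|\sqrt{\hat p_j}-\sqrt{p_j}|\le\sqrt{u_j}$ with probability at least $1-2e^{-x_j}$. The inequality $1-s^{2/q}\le2(1-s)^{2\alpha}$ on $[0,1]$ then gives
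$$|\hat p_j^{1/q}-p_j^{1/q}|\le2(p_j\vee\hat p_j)^{1/q-\alpha}u_j^\alpha.$$

For both classes together, the failure probabilities sum to at most $4\sum_{j\le j_0}e^{-x_j}\le e^{-x}$. Outside these failures, and on $\{P_n\xi^r\le1\}$,
$$\sum_{j\le j_0}T_j\le Cu^\alpha\sum_{j\le j_0}2^{jr(\alpha-\kappa)}(4+m_j)^\alpha.$$
If $\kappa>1/2$, then $\alpha=1/2<\kappa$, and the bound is $Cu^{1/2}$. If $\kappa<1/2$, then $\alpha>\kappa$, and the bound is $Cu^\alpha2^{j_0r(\alpha-\kappa)}\le Cu^\kappa$. If $\kappa=1/2$, it is $Cu^{1/2}\log^{3/2}(e/u)$. This completes the proof. □

## Appendix: Classical results used

**(T1)** If a subset of $\{0,1\}^m$ has VC dimension at most $d$, the cube edges between its elements can be oriented so that every out-degree is at most $d$ [9].

**(T2)** If $Y:\mathbb R^n\to\mathbb R$ is convex and $w$-Lipschitz, and $\zeta$ is uniform on $\{-1,1\}^n$, then $\mathbb P(Y(\zeta)>\mathbb EY(\zeta)+t)\le e^{-t^2/(8w^2)}$ for $t>0$ [7, Theorem 6.10].

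**(T3)** A class of indicators of VC dimension at most $v$, where $v\ge1$, has $L^2(Q)$ covering numbers at most $(2/\eta)^{Cv}$ at radius $\eta\in(0,1)$, for every probability measure $Q$ [20, Theorem 2.6.4].

**(T4)** Multinomial counts satisfy $\mathbb P(Y_1>t,\dots,Y_m>t)\le\prod_i\mathbb P(Y_i>t)$ [11].

**(T5)** If $n\hat p$ is binomial with parameters $n$ and $p$, then $\mathbb P(|\sqrt{\hat p}-\sqrt p|>t)\le2e^{-nt^2}$ for $t>0$ [14].

**(T6)** For probability measures $P_0,P_1$ and any event $A$, we have $P_0(A)+P_1(A^c)\ge\frac12e^{-\mathrm{KL}(P_1\|P_0)}$ [18, Lemma 2.6].
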